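\documentclass[draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf Capacity of Gaussian Arbitrarily-Varying Fading Channels\\
under a Per-Block Jamming Constraint: A Short Proof}
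\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the capacity theorem of Hosseinigoki and Kosut for the Gaussian channel with i.i.d.\ fast fading and a jammer. The theorem concerns deterministic codes, average error probability, and gains that have a density and finite variance and are known to the receiver. We prove all nine cases, in which the transmitter and the jammer each know the gains causally, non-causally, or not at all. The jammer's energy is limited in every block. The original codebook lemmas use this constraint, but the original problem statement limits only the mean energy of a jammer that knows the gains. We show that such a jammer forces the capacity to zero, so a correction is necessary. Our decoder applies at most two threshold tests to each codeword separately. One moment inequality, proved by a short induction, makes a random codebook work against all jamming signals at once. The proof uses no types, no joint typicality lemmas, and no quantization of the gains.
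\end{abstract}

\section{Introduction}\label{sec:intro}

A wireless receiver may face noise, fading and deliberate jamming at the same time. The first two are random, and it suffices for a code to handle them on average. A jammer chooses its signal after seeing the code, so a single code must work against every signal that the jammer can afford. This requirement accounts for most of the length of the known coding theorems.

Without a jammer, the capacity of the fast fading Gaussian channel was found by Goldsmith and Varaiya \cite{GV}. It is an average of Gaussian capacities, and a transmitter that observes the gains can raise it by adapting its power.

Jamming is modeled by the arbitrarily-varying channel (AVC) of Blackwell, Breiman and Thomasian \cite{BBT}. Hughes and Narayan \cite{HN} treated the Gaussian AVC with shared randomness. Csisz\'ar and Narayan treated deterministic codes for discrete \cite{CN88} and Gaussian \cite{CN91} channels. For such codes the capacity vanishes when the jammer can \emph{symmetrize} the channel by imitating the transmitter.

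Hosseinigoki and Kosut \cite{HK} combined the two models into the Gaussian arbitrarily-varying fading channel (GAVFC), and gave its capacity for each pattern of knowledge of the gains. Their achievability proof rests on five counting properties of Gaussian codebooks, obtained by adapting earlier codebook lemmas. It also quantizes the gains, discretizes a family of joint distributions of five random variables, and distinguishes cases according to several mutual informations. Pereg and Steinberg \cite{PS} used the method of types for the related AVC with a fixed, publicly known parameter sequence, with fading as an example.

Other proofs are available when there is no fading. Langberg \cite{Langberg} handled a binary channel through concentration of non-Lipschitz functions. Haddadpour et al.\ \cite{HJBJ} analyzed minimum distance decoding of stochastic Gaussian codes with the martingale Chernoff bound of \cite{CN91}. Closest to our method is the one-shot bound of Kosut and Kliewer \cite[Theorem 1]{KK}, which is proved for a finite state set by three applications of a sharper form of that Chernoff bound.

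In this paper, we prove the theorem of \cite{HK} for a jammer whose energy is limited in every block. Achievability has three ingredients:
\begin{itemize}
\item A likelihood test, which rejects an independent random codeword and determines the rate.
\item A correlation test, which rejects any one fixed word, even if the jammer is trying to imitate it.
\item A moment inequality (Lemma~\ref{lem:moment}), which shows that these two properties suffice. To bound the $k$th moment of the error probability, one has to hold at most $2k$ codewords fixed. The correlation test handles those, and the likelihood test handles the rest.
\end{itemize}
The decoder never compares two codewords. The moment inequality can be applied to each gain sequence and then averaged, so the gains need not be quantized.

Lemma~\ref{lem:moment} is a moment version of the bound in \cite{KK}, and involves essentially the same three probabilities. Our contribution is its inductive proof, together with tests that reduce the GAVFC to it. Bounding a high moment by exposing a few variables at a time is a familiar device in combinatorics; see \cite{JOR}. The likelihood test is Shannon's threshold rule \cite{Shannon} with a clipped Gaussian metric, whose insensitivity to the noise law is well known \cite{Lapidoth}. The net of jamming vectors and the two attacks in the converse are standard \cite{BBT,CN91}. The jammer's power allocation, and the use of a gain as a secret key, are taken from \cite{HK}.

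The constraint on the jammer calls for a comment. When the jammer knows the gains, the problem statement in \cite{HK} bounds only its \emph{mean} energy. Read in that way the theorem is false, because all six capacities concerned are zero (Proposition~\ref{prop:mean}). This is an instance of an effect found in \cite{HN}. We therefore use the per-block constraint, which is also the hypothesis of the codebook lemmas in \cite[Sec.~IV]{HK}. We place no further restriction on the gains or the transmitter, and we include the boundary cases of symmetrizability.

Sec.~\ref{sec:model} sets up the model and Sec.~\ref{sec:main} states the theorem. Sec.~\ref{sec:tools} collects the lemmas, and Secs.~\ref{sec:UU}--\ref{sec:all} apply them to the four patterns of knowledge. Every lemma is proved in full in the Appendices.

\emph{Notation:} Vectors of length $n$ are bold, $\circ$ is the coordinatewise product, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. Scalar functions act on vectors coordinatewise, and all functions are Borel measurable. We write $[N]=\{1,\ldots,N\}$, $\one$ for an indicator, and $\sgn$ for the sign, with $\sgn 0=1$. Logarithms are natural, and $C(x)=\frac12\log(1+x)$.

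\section{Problem Statement}\label{sec:model}

Fix $P,\Lambda,\sigma^2>0$. The output of the GAVFC is
\begin{equation}
\bY=\bG\circ\bx+\bs+\bV,
\end{equation}
where $\bx$ is the input and $\bs$ is the jamming signal. The gains $G_i$ are independent copies of a real random variable $G$ with a density and $\bbE G^2<\infty$. The $V_i$ are i.i.d.\ $\calN(0,\sigma^2)$. The message $M$ is uniform on $[N]$, and $M,\bG,\bV$ are independent.

An $(N,n)$ code consists of two deterministic maps:
\begin{itemize}
\item an encoder $\bx(m,\bg)$ with $\bbE\|\bx(m,\bG)\|^2\le nP$ for every $m\in[N]$;
\item a decoder $\Theta(\by,\bg)\in[N]$.
\end{itemize}
The jammer knows the code but not the message. It chooses a map $\bs(\bg)$ satisfying
\begin{equation}\label{eq:jam}
\|\bs(\bg)\|^2\le n\Lambda\quad\text{for every }\bg.
\end{equation}
The encoder and the jammer each have one of three levels of knowledge. Their $i$th symbol may depend on none of the gains (U), on $g_1,\ldots,g_i$ (C), or on all of $\bg$ (N). At level U the encoder's constraint is thus $\|\bx(m)\|^2\le nP$.

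Let $P_e^{(n)}$ be the supremum of $\bbP\{\Theta(\bY,\bG)\ne M\}$ over the jammer's choices. A sequence of codes is \emph{reliable at rate} $R$ if $\frac1n\log N\to R$ and $P_e^{(n)}\to0$, and $R$ is then \emph{achievable}. The capacity $C_{\alpha,\beta}$ is the supremum of the achievable rates when the encoder has level $\alpha$ and the jammer has level $\beta$. In the order U, C, N, it is nondecreasing in $\alpha$ and nonincreasing in $\beta$.

We may allow the jammer private randomness, since this only averages error probabilities that are at most $P_e^{(n)}$. To \emph{cut off} a signal at energy $\rho$ means to send zeros from the first symbol that would bring its running energy above $\rho$. This operation is causal, and does not alter a signal of energy at most $\rho$.

\section{Main Results}\label{sec:main}

Let $\Phi$ and $\Psi$ be the sets of functions $\varphi,\psi:\bbR\to[0,\infty)$ with $\bbE\varphi(G)\le P$ and $\bbE\psi(G)\le\Lambda$, respectively. We identify a number with the corresponding constant function. Define
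\begin{equation}
F(\varphi,\psi)=\bbE\, C\!\left(\frac{G^2\varphi(G)}{\psi(G)+\sigma^2}\right),\quad
J(\varphi)=\min_{\psi\in\Psi}F(\varphi,\psi),\quad
Q(\varphi)=\bbE[G^2\varphi(G)].
\end{equation}
The received power $Q(\varphi)$ may be infinite. The minimizer in $J$ is constructed in Appendix~\ref{app:lik}.

\begin{theorem}[Hosseinigoki and Kosut \cite{HK}]\label{thm:main}
For the model of Sec.~\ref{sec:model}, with the jamming constraint \eqref{eq:jam},
\begin{align}
C_{\mathrm{U,U}}&=F(P,\Lambda),\label{eq:UU}\\
C_{\mathrm{N,U}}=C_{\mathrm{C,U}}&=\sup_{\varphi\in\Phi}F(\varphi,\Lambda),\label{eq:CU}\\
C_{\mathrm{U,N}}=C_{\mathrm{U,C}}&=
\begin{cases}J(P),&P\,\bbE G^2>\Lambda,\\ 0,&P\,\bbE G^2\le\Lambda,\end{cases}\label{eq:UC}\\
C_{\mathrm{N,N}}=C_{\mathrm{C,C}}=C_{\mathrm{C,N}}&=
\begin{cases}\displaystyle\sup_{\varphi\in\Phi:\,Q(\varphi)\ge\Lambda}J(\varphi),&\sup_{\Phi}Q>\Lambda,\\
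0,&\sup_{\Phi}Q\le\Lambda,\end{cases}\label{eq:CC}\\
C_{\mathrm{N,C}}&=\sup_{\varphi\in\Phi}J(\varphi).\label{eq:NC}
\end{align}
\end{theorem}

We read the maxima in \cite{HK} as suprema; that of $Q$, for instance, is not attained when $G$ is bounded. The next statement, proved in Appendix~\ref{app:mean}, explains why \eqref{eq:jam} cannot be relaxed to a constraint on the mean.

\begin{proposition}\label{prop:mean}
If \eqref{eq:jam} is replaced by $\bbE\|\bs(\bG)\|^2\le n\Lambda$, then $C_{\alpha,\mathrm C}=C_{\alpha,\mathrm N}=0$ for every $\alpha$.
\end{proposition}

By monotonicity in $\alpha$ and $\beta$, Theorem~\ref{thm:main} follows from these bounds:
\begin{enumerate}
\item Sec.~\ref{sec:UU}: converse and achievability for $C_{\mathrm{U,U}}$.
\item Sec.~\ref{sec:CU}: converse for $C_{\mathrm{N,U}}$ and achievability for $C_{\mathrm{C,U}}$.
\item Sec.~\ref{sec:UC}: converse for $C_{\mathrm{U,C}}$ and achievability for $C_{\mathrm{U,N}}$.
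\item Sec.~\ref{sec:all}: converses for $C_{\mathrm{N,C}}$, $C_{\mathrm{C,C}}$ and $C_{\mathrm{N,N}}$, and achievability for $C_{\mathrm{C,N}}$ and $C_{\mathrm{N,C}}$.
\end{enumerate}

\section{Auxiliary Results and Tools}\label{sec:tools}

Both $F$ and $J$ are nondecreasing in $\varphi$. For $0<t<1$, concavity gives $C(tx)\ge tC(x)$, and so
\begin{equation}\label{eq:scale}
F(t\varphi,\psi)\ge tF(\varphi,\psi),\qquad J(t\varphi)\ge tJ(\varphi),\qquad tF(\varphi,t\psi)\le F(\varphi,\psi).
\end{equation}
Also $C(x)\le\log(1+\sqrt x)\le x^{1/4}$. By the Cauchy--Schwarz inequality, for $\varphi\in\Phi$ and $v>0$,
\begin{equation}\label{eq:L2}
\bbE\big[C(G^2\varphi(G)/v)^2\big]\le\sqrt{P\,\bbE G^2/v}.
\end{equation}

\subsection{Tools for Achievability}\label{sec:ensemble}

A \emph{test} is a rule that accepts or rejects an input word, given a channel output. The first lemma holds for any channel.

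\begin{lemma}\label{lem:moment}
Let $Y$ be the output of a channel with random input $X$. Suppose that a test satisfies
\begin{align*}
\bbP\{X\text{ is rejected given }Y\}&\le\delta_1,\\
\bbP\{X\text{ is accepted given }y\}&\le\delta_2\quad\text{for every fixed output }y,\\
\bbP\{x\text{ is accepted given }Y\}&\le\delta_3\quad\text{for every fixed word }x.
\end{align*}
Draw $N$ codewords as independent copies of $X$, and send the codeword of a uniform message $M$. Let $Z$ be the conditional probability, given the codebook, that the set of messages with accepted codewords is not $\{M\}$. Then for every integer $k\ge1$,
\begin{equation}\label{eq:moment}
(\bbE Z^k)^{1/k}\le\delta_1+N\delta_2+2k\left(\delta_3+1/N\right).
\end{equation}
\end{lemma}

Here ``given'' in the three hypotheses only names the output supplied to the test; the probabilities are unconditional.

All our codes come from one ensemble. Fix $\varphi\in\Phi$ with $\bbE\varphi(G)<P$, and put $a(g)=g\sqrt{\varphi(g)}$. We consider two kinds of jammer, and write $K$ for what the jammer observes:
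\begin{itemize}
\item A \emph{blind} jammer has level U. Then $K$ is constant, and we set $R^*=F(\varphi,\Lambda)$.
\item An \emph{informed} jammer has level N. Then $K=\bG$, and we set $R^*=J(\varphi)$.
\end{itemize}
There is nothing to achieve if $R^*=0$. Otherwise, fix $0<R<R^*$ and let $N=\lceil e^{nR}\rceil$.

\emph{Codebook generation:} Draw independent standard Gaussian vectors $\bX(1),\ldots,\bX(N)$ in $\bbR^n$.

\emph{Encoding:} Send $\sqrt{\varphi(\bG)}\circ\bX(M)$, cut off at energy $nP$. This encoder is causal, and has level U if $\varphi$ is constant. The event that the cutoff acts does not depend on the jammer. Its probability, averaged over codebooks, vanishes by the law of large numbers. It therefore adds only $o(1)$ to the ensemble average of $P_e^{(n)}$, and we ignore it below.

\emph{Decoding:} Output the unique message whose codeword passes the tests in use. If there is no unique such message, output $1$.

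To describe the tests, let $\bX$ be standard Gaussian and independent of $(\bG,\bV)$, and let
\begin{equation}\label{eq:Y}
\bY=a(\bG)\circ\bX+\bs+\bV,\qquad \bs=\bs(K).
\end{equation}

\begin{lemma}[Likelihood test]\label{lem:lik}
For either kind of jammer there is a test such that:
\begin{enumerate}
\item[(a)] $\bX$ is accepted given $(\bY,\bG)$ with probability tending to $1$, uniformly over the maps $\bs(K)$ with $\|\bs\|^2\le(n+1)\Lambda$;
\item[(b)] for every fixed $(\by,\bg)$, $\bX$ is accepted given $(\by,\bg)$ with probability at most $3/(nN)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:code}
Fix either kind of jammer. Suppose that a second test satisfies the following, uniformly over the jammer's choices in \eqref{eq:jam}:
\begin{enumerate}
\item[(a)] $\bX$ is accepted given $(\bY,\bG)$ with probability tending to $1$;
\item[(b)] conditionally on any value of $K$, every fixed $\bx\in\bbR^n$ is accepted given $(\bY,\bG)$ with probability at most $\eta_n$, where $n^2\eta_n\to0$.
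\end{enumerate}
Then $R$ is achievable against that kind of jammer, with the above encoder and a deterministic codebook.
\end{lemma}

\subsection{Tools for the Converse}

For an arbitrary $(N,n)$ code, define
\begin{equation}
\varphi_n(g)=\frac1n\sum_{i=1}^n\bbE\big[x_i(M,\bG)^2\,\big|\,G_i=g\big],\qquad
q_n=\bbP\big\{\|\bG\circ\bx(M,\bG)\|^2\le n\Lambda\big\}.
\end{equation}
Then $\varphi_n\in\Phi$, and $\varphi_n$ is constant if the encoder has level U. Moreover,
\begin{equation}\label{eq:Qn}
Q(\varphi_n)=\frac1n\bbE\|\bG\circ\bx(M,\bG)\|^2\ge(1-q_n)\Lambda.
\end{equation}

\begin{lemma}\label{lem:conv}
Suppose that a sequence of codes is reliable at rate $R>0$ for the levels $(\alpha,\beta)$.
\begin{enumerate}
\item[(a)] $R\le\liminf_n F(\varphi_n,\Lambda)$.
\item[(b)] If $\beta\ne\mathrm U$, then $R\le\liminf_n J(\varphi_n)$.
\item[(c)] If $\beta\ne\mathrm U$ and the level $\beta$ is at least $\alpha$, then $q_n\to0$.
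\end{enumerate}
\end{lemma}

The last lemma is needed only to cover equality in the second case of \eqref{eq:UC}. It can also be deduced from an inequality of Feige \cite{Feige}, but it has a short direct proof.

\begin{lemma}\label{lem:small}
There is $c>0$, depending only on the law of $G$, such that for all $n$ and $\bx\in\bbR^n$,
\[
\bbP\big\{\|\bG\circ\bx\|^2\le\|\bx\|^2\,\bbE G^2\big\}\ge c.
\]
\end{lemma}

\section{Capacity Proof with Gains Known to the Decoder}\label{sec:UU}

\subsection{Converse Proof}

Each $\varphi_n$ is a constant not exceeding $P$, so Lemma~\ref{lem:conv}(a) gives $R\le F(P,\Lambda)$.

\subsection{Achievability Proof}

We apply Lemma~\ref{lem:code} with a blind jammer and a constant $\varphi=p\in(0,P)$. The second test correlates the output with signs that the jammer cannot predict. Let $g_0$ be a median of $G$, put $u_i=\sgn(g_i-g_0)\sgn(x_i)$, and accept $\bx$ if
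\begin{equation}\label{eq:test1}
\langle\bu,\by\rangle>n^{1/4}\big(\|a(\bg)\|+\sqrt{n\Lambda}+\sigma\sqrt n\big).
\end{equation}
Write $\bU$ for the random value of $\bu$. Whether the tested word is $\bX$ or is fixed, the $U_i$ are independent fair signs, and are independent of $\bV$. We have
\begin{equation}\label{eq:split}
\langle\bU,\bY\rangle=\langle\bU,a(\bG)\circ\bX\rangle+\langle\bU,\bs\rangle+\langle\bU,\bV\rangle.
\end{equation}

\emph{The transmitted word:} By the law of large numbers, the first term of \eqref{eq:split} divided by $n$ tends to $\sqrt p\,\bbE|G-g_0|\,\bbE|X_1|>0$. The other two terms have second moments at most $n\Lambda$ and $n\sigma^2$. The threshold in \eqref{eq:test1} has mean $O(n^{3/4})$. This proves condition (a).

\emph{A fixed word:} Conditionally on $\bG$, the first and third terms of \eqref{eq:split} are centered Gaussians with standard deviations $\|a(\bG)\|$ and $\sigma\sqrt n$. The Gaussian tail bound for these, and Hoeffding's inequality for the second term, give condition (b) with $\eta_n=3e^{-\sqrt n/2}$.

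Thus $C_{\mathrm{U,U}}\ge F(p,\Lambda)$. Letting $p\uparrow P$ and using \eqref{eq:scale} proves \eqref{eq:UU}.

\section{Capacity Proof with Gains Known to the Encoder and Decoder}\label{sec:CU}

\subsection{Converse Proof}

Since $\varphi_n\in\Phi$, Lemma~\ref{lem:conv}(a) gives $R\le\sup_{\varphi\in\Phi}F(\varphi,\Lambda)$.

\subsection{Achievability Proof}\label{sec:key}

Here one gain serves as a secret key, and the likelihood test suffices. Use a block of length $n+1$, and send zero in its first position. The distribution function of $G$, evaluated at the first gain, is uniform on $[0,1]$. Splitting its binary digits into $nN$ infinite subsequences gives $nN$ independent uniform variables, and hence a Gaussian codebook. Both ends compute this codebook, and use it as in Sec.~\ref{sec:ensemble} on the other $n$ positions. The resulting code is deterministic and causal.

On those positions the jamming signal has energy at most $(n+1)\Lambda$. The codebook is independent of the gains, jamming and noise there, taken jointly. Each unsent codeword is therefore independent of the output on which it is tested. By Lemma~\ref{lem:lik} for a blind jammer and the union bound,
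\begin{equation}\label{eq:key}
P_e^{(n+1)}\le o(1)+N\cdot\frac{3}{nN}\longrightarrow0.
\end{equation}
So $C_{\mathrm{C,U}}\ge F(\varphi,\Lambda)$ whenever $\bbE\varphi(G)<P$. By \eqref{eq:scale} this extends to all $\varphi\in\Phi$, which proves \eqref{eq:CU}.

\section{Capacity Proof with Gains Known to the Decoder and Jammer}\label{sec:UC}

\subsection{Converse Proof}

Each $\varphi_n$ is a constant not exceeding $P$, so Lemma~\ref{lem:conv}(b) gives $R\le J(P)$. If $P\,\bbE G^2\le\Lambda$, then Lemma~\ref{lem:small}, applied to each codeword, gives $q_n\ge c$. By Lemma~\ref{lem:conv}(c), no positive rate is then achievable.

\subsection{Achievability Proof}

Suppose that $P\,\bbE G^2>\Lambda$, and take a constant $p<P$ with $p\,\bbE G^2>\Lambda$. With $\varphi=p$, the code of Sec.~\ref{sec:CN} has an encoder of level U, so $C_{\mathrm{U,N}}\ge J(p)$. Letting $p\uparrow P$ and using \eqref{eq:scale} proves \eqref{eq:UC}.

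\section{Capacity Proof with Gains Known to the Encoder, Decoder, and Jammer}\label{sec:all}

Whenever $\sup_\Phi Q>\Lambda$, we fix $\bar\varphi\in\Phi$ with $Q(\bar\varphi)>\Lambda$. After scaling it down slightly, we may assume that $\bbE\bar\varphi(G)<P$.

\subsection{Converse Proof}

The converse for \eqref{eq:NC} is immediate from Lemma~\ref{lem:conv}(b). For \eqref{eq:CC}, consider codes that are reliable at rate $R>0$ for the levels (C,\,C) or (N,\,N). Lemma~\ref{lem:conv}(c) gives $q_n\to0$, so $\liminf_n Q(\varphi_n)\ge\Lambda$ by \eqref{eq:Qn}.

Case (a): $\sup_\Phi Q>\Lambda$. Fix $0<t<1$. For large $n$, the function $t\varphi_n+(1-t)\bar\varphi$ is feasible in \eqref{eq:CC}. Its value of $J$ is at least $tJ(\varphi_n)$ by \eqref{eq:scale}. By Lemma~\ref{lem:conv}(b), the supremum in \eqref{eq:CC} is at least $tR$. Now let $t\uparrow1$.

Case (b): $\sup_\Phi Q\le\Lambda$. Then $G^2\le\Lambda/P$ almost surely, since otherwise spending all the power on $\{G^2>\Lambda/P\}$ would give $Q>\Lambda$. The inequality is almost surely strict, because $G$ has a density. By \eqref{eq:Qn},
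\[
0\le\bbE\big[(\Lambda/P-G^2)\varphi_n(G)\big]\le q_n\Lambda\longrightarrow0,
\]
so $\varphi_n(G)\to0$ in probability. The variables $C(G^2\varphi_n(G)/(\Lambda+\sigma^2))$ thus tend to zero in probability, and are bounded in $L^2$ by \eqref{eq:L2}. Hence $F(\varphi_n,\Lambda)\to0$. By Lemma~\ref{lem:conv}(a), this contradicts $R>0$.

\subsection{Achievability Proof (Causal Encoder, Non-causal Jammer)}\label{sec:CN}

First suppose that $\bbE\varphi(G)<P$ and $Q(\varphi)>\Lambda$. We apply Lemma~\ref{lem:code} with an informed jammer. The second test asks for more energy along the codeword than the jammer can supply. Let $b(g)=a(g)\one\{|a(g)|\le B\}$. By monotone convergence, we can choose $B$ and $\tau>0$ with $\Lambda<\tau^2<\bbE b(G)^2$. Put $\bu=b(\bg)\circ\bx$, and accept $\bx$ if
\begin{equation}\label{eq:test2}
\langle\bu,\by\rangle>\tau\sqrt n\,\|\bu\|.
\end{equation}

\emph{The transmitted word:} For $\bU=b(\bG)\circ\bX$ we have $\langle\bU,\bY\rangle=\|\bU\|^2+\langle\bU,\bs+\bV\rangle$. The last term has second moment at most $nB^2(\Lambda+\sigma^2)$, because $\bX$ is independent of $(\bG,\bs,\bV)$. Also $\|\bU\|^2/n\to\bbE b(G)^2>\tau^2$ in probability. This proves condition (a).

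\emph{A fixed word:} Condition on $\bG=\bg$. If $\bu=0$, the word is rejected. Otherwise $\langle\bu,\bY\rangle/\|\bu\|$ is Gaussian, with mean at most $\|\bs\|\le\sqrt{n\Lambda}$ and variance at most $B^2+\sigma^2$. This proves condition (b) with
\[
\eta_n=\exp\left(-\frac{n(\tau-\sqrt\Lambda)^2}{2(B^2+\sigma^2)}\right).
\]

Thus $C_{\mathrm{C,N}}\ge J(\varphi)$. Now suppose that $\sup_\Phi Q>\Lambda$, and let $\varphi$ be any feasible function in \eqref{eq:CC}. For $0<t<1$, the function $t\varphi+(1-t)\bar\varphi$ satisfies both strict inequalities assumed above. Hence $C_{\mathrm{C,N}}\ge tJ(\varphi)$ by \eqref{eq:scale}. Letting $t\uparrow1$ proves \eqref{eq:CC}.

\subsection{Achievability Proof (Non-causal Encoder, Causal Jammer)}

Use the code of Sec.~\ref{sec:key}, but take the key from the last gain $G_{n+1}$ and send the codeword in the first $n$ positions. The encoder knows the key in advance. The jammer's first $n$ symbols are functions of $G_1,\ldots,G_n$, and the codebook is independent of these gains. So \eqref{eq:key} holds again, now by Lemma~\ref{lem:lik} for an informed jammer. Thus $C_{\mathrm{N,C}}\ge J(\varphi)$ whenever $\bbE\varphi(G)<P$. With \eqref{eq:scale}, this proves \eqref{eq:NC} and completes the proof of Theorem~\ref{thm:main}.

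\section{Conclusion}

This paper derived the nine capacities of the GAVFC, under a per-block limit on the jammer's energy, from one Gaussian ensemble. A likelihood threshold determines the rate. Imitation by the jammer is defeated by a key taken from the gains or by one correlation threshold. Lemma~\ref{lem:moment} does not use the form of the channel, and may help to shorten other coding theorems for AVCs.

\appendices

\section{Proof of Lemma~\ref{lem:moment}}

Regard $Z$ as a function of the codebook. Call a random codebook \emph{$r$-frozen} if at most $r$ specified words are deterministic (frozen) and the others are independent copies of $X$. Let $\mu_k(r)$ be the supremum of $\bbE Z^k$ over $r$-frozen codebooks, with $\mu_0(r)=1$.

Take an $r$-frozen codebook and make one transmission. Let $\calE_0$ be the event that word $M$ is frozen. For $j\in[N]$, let $\calE_j$ be the event that $\calE_0$ fails and the test misjudges word $j$, meaning that $j=M$ and it is rejected, or $j\ne M$ and it is accepted. Every failure lies in one of these events.

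Conditionally on any value of $M$ whose word is not frozen, the sent word and the output have the law of $(X,Y)$. The other unfrozen words are independent of the output. Hence
\begin{equation}\label{eq:union}
\sum_{j=0}^N\bbP(\calE_j)\le r/N+\delta_1+N\delta_2+r\delta_3.
\end{equation}

The event $\calE_j$ is determined by $M$, the output, word $M$ and (if $j\ge1$) word $j$. Conditionally on these, the remaining unfrozen words are still independent copies of $X$, so the codebook is $(r+2)$-frozen. Since $Z\le\sum_j\bbP(\calE_j\mid\text{codebook})$, we obtain
\[
\bbE Z^k\le\sum_{j=0}^N\bbE\big[\one_{\calE_j}Z^{k-1}\big]\le\mu_{k-1}(r+2)\sum_{j=0}^N\bbP(\calE_j).
\]
With \eqref{eq:union}, this gives
\[
\mu_k(r)\le\big(\delta_1+N\delta_2+r(\delta_3+1/N)\big)\,\mu_{k-1}(r+2).
\]
Iterating $k$ times from $r=0$ proves \eqref{eq:moment}.

\section{Proof of Lemma~\ref{lem:lik}}\label{app:lik}

\emph{Choice of metric:} For $\psi\in\Psi$, define the functions of $g$
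\[
\nu=\psi+\sigma^2,\qquad w=\frac{a^2}{2\nu(a^2+\nu)}.
\]
We choose $\psi$ and a number $\lambda>0$ such that
\begin{equation}\label{eq:kkt}
\bbE[w(G_i)\mid K]\le\lambda,\qquad \bbE[w(G)\psi(G)]=\lambda\Lambda,\qquad F(\varphi,\psi)=R^*.
\end{equation}
For a blind jammer, take $\psi=\Lambda$ and $\lambda=\bbE w(G)$.

For an informed jammer, let $\psi(g)$ be the least nonnegative value for which $w(g)\le\lambda$. This value is continuous and nonincreasing in $\lambda$, and is at most $1/(2\lambda)$. As $\lambda\downarrow0$ it tends to infinity on $\{a\ne0\}$, a set of positive probability since $R^*>0$. So some $\lambda$ gives $\bbE\psi(G)=\Lambda$. As $w=\lambda$ wherever $\psi>0$, the first two parts of \eqref{eq:kkt} hold. For the third, $C(a^2/\nu)$ is convex in $\nu$ with derivative $-w$. Hence every $\psi'\in\Psi$ satisfies $F(\varphi,\psi')-F(\varphi,\psi)\ge\bbE[w\psi-w\psi']\ge0$.

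\emph{The test:} With $a$ and $\nu$ evaluated at $g$, let
\begin{equation}\label{eq:ell}
\ell(x,y,g)=C\!\left(\frac{a^2}{\nu}\right)+\frac{x^2}{2}-\frac{a^2+\nu}{2\nu}\left(x-\frac{ay}{a^2+\nu}\right)^2.
\end{equation}
Accept $\bx$ if
\[
\sum_{i=1}^n\max\{\ell(x_i,y_i,g_i),-\log n\}\ge\log(nN).
\]
The clipping at $-\log n$ limits the effect of a few very large jamming symbols.

\emph{Part (b):} As a function of $x$, $e^{\ell}$ is the ratio of the $\calN\big(\frac{ay}{a^2+\nu},\frac{\nu}{a^2+\nu}\big)$ density to the $\calN(0,1)$ density. So $\bbE e^{\ell(X_i,y,g)}=1$ for fixed $y$ and $g$. The exponential of the test statistic therefore has mean at most $(1+1/n)^n<3$, and Markov's inequality gives (b).

\emph{Part (a):} Let $L_i=\max\{\ell(X_i,Y_i,G_i),-\log n\}$. These variables are independent conditionally on $K$, and
\[
-\log n\le L_i\le C\big(a(G_i)^2/\sigma^2\big)+X_i^2/2.
\]
By \eqref{eq:L2}, $\bbE L_i^2=O(\log^2n)$ whatever the jammer does. Hence $\frac1n\sum_i(L_i-\bbE[L_i\mid K])\to0$ in $L^2$, uniformly over the jammer's choices.

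By \eqref{eq:Y}, the expression squared in the last term of \eqref{eq:ell} equals $(\nu X_i-a(s_i+V_i))/(a^2+\nu)$. So, with all functions evaluated at $G_i$,
\[
\bbE[\ell(X_i,Y_i,G_i)\mid\bG]
=C\!\left(\frac{a^2}{\nu}\right)+\frac12-\frac{\nu^2+a^2(s_i^2+\sigma^2)}{2\nu(a^2+\nu)}
=f-ws_i^2,
\]
where $f=C(a^2/\nu)+w\psi$. Clipping only increases this mean, and $s_i$ is a function of $K$. By \eqref{eq:kkt},
\[
\frac1n\sum_{i=1}^n\bbE[L_i\mid K]\ge\frac1n\sum_{i=1}^n\bbE[f(G_i)\mid K]-\frac{n+1}{n}\lambda\Lambda.
\]
The right side does not involve $\bs$, and tends in probability to $\bbE f(G)-\lambda\Lambda=R^*$. Since $\frac1n\log(nN)\to R<R^*$, part (a) follows.

\section{Proof of Lemma~\ref{lem:code}}

Accept a word if it passes both the likelihood test and the second test. For a vector $\bs$ in the ball $\|\bs\|^2\le n\Lambda$, let $Z(\bs)$ be the probability that the set of accepted messages is not $\{M\}$, conditionally on the codebook and $K$. The worst-case error probability of a codebook is at most the average of $\sup_{\bs}Z(\bs)$ over $K$. It thus suffices to prove $\bbE\sup_{\bs}Z(\bs)\to0$, since some codebook is no worse than the ensemble average.

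The laws of $\bs+\bV$ and $\bs'+\bV$ are within $\|\bs-\bs'\|/\sigma$ in total variation, by Pinsker's inequality. So $Z(\bs)$ is $(1/\sigma)$-Lipschitz in $\bs$. Let $\calS$ be a maximal $(1/n)$-separated subset of the ball. Every point of the ball is within $1/n$ of $\calS$. Comparing volumes gives $|\calS|\le(1+2n\sqrt{n\Lambda})^n\le2^{n^2}$ for large $n$.

Let $\delta_1(K)$ be the maximum over $\bs\in\calS$ of the probability, conditional on $K$, that $\bX$ is rejected given $(\bY,\bG)$. Sending the first maximizer is a permitted jamming strategy. So $\bbE\delta_1(K)\to0$, by property (a) of the two tests.

Conditionally on $K$, apply Lemma~\ref{lem:moment} for each $\bs\in\calS$ to the channel with output $(\bY,\bG)$. Take $k=n^2$, $\delta_2=3/(nN)$ and $\delta_3=\eta_n$. Since $|\calS|^{1/k}\le2$,
\[
\bbE\Big[\max_{\bs\in\calS}Z(\bs)\,\Big|\,K\Big]
\le\Big(\sum_{\bs\in\calS}\bbE[Z(\bs)^k\mid K]\Big)^{1/k}
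\le2\Big(\delta_1(K)+\frac3n+2n^2\eta_n+\frac{2n^2}{N}\Big).
\]
The mean of the right side tends to zero. Passing from $\calS$ to the whole ball adds at most $1/(n\sigma)$.

\section{Proof of Lemma~\ref{lem:conv}}

\emph{Parts (a) and (b):} Let $\psi_n=\Lambda$ in (a), and let $\psi_n$ attain $J(\varphi_n)$ in (b). Fix $0<t<1$, and put $\psi'_n=t\min\{\psi_n,\sqrt n\}$. Let $S_i=\sqrt{\psi_n'(G_i)}\,\xi_i$, where the $\xi_i$ are private i.i.d.\ standard Gaussians. The jammer is allowed to send $\bS$ cut off at energy $n\Lambda$.

The $S_i^2$ are i.i.d., with mean at most $t\Lambda$ and variance at most $3\Lambda\sqrt n$. By Chebyshev's inequality the cutoff acts with vanishing probability, so the error probability also vanishes against $\bS$ itself. Fano's inequality then gives
\[
nR-o(n)\le I(M;\bY\mid\bG)\le\sum_{i=1}^n\big[h(Y_i\mid G_i)-h(S_i+V_i\mid G_i)\big]\le nF(\varphi_n,\psi_n').
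\]
The last step uses the Gaussian bound on differential entropy for each value of $G_i$, followed by the concavity of $C$. By \eqref{eq:scale},
\[
tF(\varphi_n,\psi'_n)\le F(\varphi_n,\min\{\psi_n,\sqrt n\})\le F(\varphi_n,\psi_n)+F(\varphi_n,\sqrt n).
\]
The final term vanishes by \eqref{eq:L2}. So $tR\le\liminf_n F(\varphi_n,\psi_n)$, and we let $t\uparrow1$.

\emph{Part (c):} Write $\bU(m)=\bG\circ\bx(m,\bG)$. The jammer draws an independent uniform message $M'$ and sends $\bU(M')$ cut off at energy $n\Lambda$. Its level of knowledge permits this. Let $\calE$ be the event that $M\ne M'$ and that $\bU(M)$ and $\bU(M')$ both have energy at most $n\Lambda$. These two vectors are i.i.d.\ conditionally on $\bG$, so Jensen's inequality gives $\bbP(\calE)\ge q_n^2-1/N$.

On $\calE$ the output is $\bU(M)+\bU(M')+\bV$. Exchanging $M$ and $M'$ preserves this output, the event $\calE$, and the joint law of $(M,M',\bG,\bV)$. On $\calE$, the decoder therefore returns $M'$ as often as $M$. Hence $P_e^{(n)}\ge\frac12(q_n^2-1/N)$, which forces $q_n\to0$.

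\section{Proof of Lemma~\ref{lem:small}}

The variable $W=1-G^2/\bbE G^2$ is centered, nonconstant and at most $1$. So $\kappa(\theta)=\log\bbE e^{\theta W}$ is finite, continuous and convex on $[0,\infty)$, with $\kappa(0)=0<\kappa(1)$. We claim that
\begin{equation}\label{eq:double}
\kappa(2\theta)\le D\kappa(\theta)\quad\text{for all }\theta\ge0,\qquad\text{where }D=\max\{4e,2/\kappa(1)\}.
\end{equation}
For $\theta\ge1$, convexity gives $\kappa(2\theta)\le2\theta\le2\kappa(\theta)/\kappa(1)$. For $\theta\le1$, use the function
\[
\rho(z)=e^z-1-z=z^2\int_0^1(1-v)e^{vz}\,dv,
\]
which satisfies $\rho(2z)\le4e\,\rho(z)$ for $z\le1$. By Bernoulli's inequality,
\[
e^{\kappa(2\theta)}\le1+4e\,\bbE\rho(\theta W)\le\big(1+\bbE\rho(\theta W)\big)^{4e}=e^{4e\kappa(\theta)}.
\]
This proves \eqref{eq:double}.

The lemma is trivial for $\bx=0$. Otherwise let $T=\sum_ix_i^2(1-G_i^2/\bbE G^2)$. Since $\kappa$ is continuous and unbounded, some $\theta>0$ gives $\bbE e^{\theta T}=2$. Independence and \eqref{eq:double} then give $\bbE e^{2\theta T}\le2^D$. By the Cauchy--Schwarz inequality, as in the Paley--Zygmund argument,
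\[
1\le\bbE\big[e^{\theta T}\one\{T>0\}\big]\le\sqrt{2^D\,\bbP\{T>0\}}.
\]
The lemma follows with $c=2^{-D}$.

\section{Proof of Proposition~\ref{prop:mean}}\label{app:mean}

Suppose that codes are reliable at rate $R>0$ against causal jammers of mean energy at most $n\Lambda$. Fix an integer $d\ge1$, and split $\bbR$ into intervals $I_1,\ldots,I_d$ with $\bbP\{G\in I_j\}=1/d$. Let $\bs(\bg)$ be any causal strategy with $\|\bs(\bg)\|^2\le nd\Lambda$ for every $\bg$.

Each strategy $\bs(\bg)\one\{g_1\in I_j\}$ is causal, has mean energy at most $n\Lambda$, and agrees with $\bs$ when $g_1\in I_j$. Summing over $j$ shows that the error probability against $\bs$ is at most $dP_e^{(n)}$, which tends to zero. So the codes are reliable under \eqref{eq:jam} with $d\Lambda$ in place of $\Lambda$. Lemma~\ref{lem:conv}(a) and \eqref{eq:L2} give
\[
R\le\left(\frac{P\,\bbE G^2}{d\Lambda}\right)^{1/4}.
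\]
As $d$ is arbitrary, this contradicts $R>0$. Hence $C_{\alpha,\mathrm C}=0$, and $C_{\alpha,\mathrm N}=0$ by monotonicity.

\end{document}
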